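# CodedNet: The Shannon Limit of Noise Tolerance Pre-training on Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

DPAdapter (Wang et al., 2024) prepares a model for differentially private fine-tuning by raising its *robust accuracy*, the accuracy that remains after Gaussian noise of variance $\sigma^2$ is added to every parameter. We ask how far any pre-training method can raise it. We study $n$ random unit vectors in $\mathbb R^d$ with random binary labels, and measure accuracy on these points. The model may use $\kappa n$ parameters and squared norm $Kn\sigma^2$, for constants $\kappa$ and $K$. Viewing the weights as a Gaussian channel gives a classical ceiling. Coding theory does not show that a network can reach it, because the network's decoder is noisy too.

We prove that for $17\log n\le d=o(n/\log^2n)$, fully connected ReLU networks with eight hidden layers reach the ceiling asymptotically, for all $\kappa$ and $K$. We also prove that the upper limit on $d$ is sharp. When $d=\Omega(n/\log^2n)$, every model that begins with a fully connected layer of $o(d)$ units has robust error bounded away from zero, for every fixed $K$ and whatever follows that layer. Thus, for $d\ge17\log n$, fully connected ReLU networks of linear size and linear squared norm can have vanishing robust error if and only if $d=o(n/\log^2n)$.

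## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] adds Gaussian noise to every trainable parameter. During fine-tuning, this noise damages what the model learned in pre-training. Wang et al. [2] propose to prepare the checkpoint for it. Their method, DPAdapter, is a two-batch form of sharpness-aware minimization. They measure a checkpoint by its accuracy after Gaussian noise is added to all layers, and they observe that private downstream accuracy follows this measure. They do not determine how much further the measure can be improved.

**Challenges in Bounding Noise Tolerance.** A noisy weight carries limited information, so Shannon's converse bounds the number of labels that can survive [3, 4, 5]. Reaching this bound calls for an error-correcting code. A network must find the codeword that belongs to its input, read it and decode it. All three operations use noisy weights, which count against the same budget as the code.

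**Our Solution.** We construct a network, CodedNet, that spends almost its whole budget on one layer of codewords. The only other significant cost is computing an address that the noise does not change. This takes squared norm $O(\sigma^2d\log^2n)$ in the first layer. A lower bound, which permits arbitrary later layers, shows that the factor $\log^2n$ is unavoidable.

**Contributions.** Our results concern random labels on $n$ random unit vectors, with squared norm linear in $n$.

- *The exact limit.* For $17\log n\le d=o(n/\log^2n)$, we determine the asymptotically best robust accuracy of models with at most $\kappa n$ parameters. The bound is classical (Theorem 1). Our contribution is that ordinary ReLU networks attain it, with every weight and bias noisy (Theorem 2).
- *A second obstruction.* For $d=\Omega(n/\log^2n)$, a fully connected first layer with $o(d)$ units forces a positive error, even when Shannon's bound allows zero (Theorem 3).
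- *A sharp threshold.* Together these results give the criterion $d=o(n/\log^2n)$ for vanishing robust error in fully connected networks of linear size (Corollary 4).

**Roadmap.** Section 2 collects the tools, and Section 3 states the problem. Section 4 gives the construction and the theorems. Section 5 evaluates the limit numerically. Sections 6–8 cover limitations, earlier work and conclusions. The proofs are in Appendix A.

## 2 Background

Logarithms are natural unless marked otherwise. We write $h$ for binary entropy, $\Phi$ for the standard normal distribution function, and $(u)_+=\max(u,0)$.

### 2.1 Robust Accuracy

For a dataset $S=((x_i,y_i))_{i\le n}$ with $y_i\in\{\pm1\}$, the *robust error* of a model $f_\theta$ is

$$
\mathrm{err}_\sigma(\theta;S)=\frac1n\sum_{i=1}^n\Pr_{Z\sim N(0,I)}\big[y_if_{\theta+\sigma Z}(x_i)\le0\big].
$$

This is one minus the expected robust accuracy of [2]. In a fully connected network, $\theta$ lists all weights and biases. Zero entries count as parameters and receive noise.

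### 2.2 Information and Coding

For a message $\mathsf M$ and any fixed law $Q$, we have $I(S;\mathsf M)\le\mathbb E\,\mathrm{KL}(P_{\mathsf M\mid S}\|Q)$. If the examples are independent, then

$$
\sum_i I((x_i,y_i);\mathsf M)\le I(S;\mathsf M).\tag{1}
$$

**Channel Coding [3].** Let $R<\frac12\log(1+s)$ and $\gamma>0$. For all large $\ell$, there are $\lceil e^{\ell R}\rceil$ codewords $c_u\in\mathbb R^\ell$ with $\|c_u\|^2\le s\ell$ and a measurable decoder with the following property. For every $u$, it recovers $u$ from $c_u+N(0,I)$ with probability at least $1-\gamma$.

**Approximation [6].** Under any Borel probability measure on Euclidean space, every measurable function is a limit in probability of ReLU networks with one hidden layer.

### 2.3 Gaussian Analysis

**Smoothing [7, Lemma 2].** If $g$ is measurable with values in $[0,1]$ and $\xi\sim N(0,I)$, then $u\mapsto\Phi^{-1}(\mathbb E\,g(u+\varsigma\xi))$ is $1/\varsigma$-Lipschitz or identically infinite.

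**Concentration [8].** If $U$ is Gaussian with covariance at most $tI$ and $\varphi$ is 1-Lipschitz, then $\mathbb Ee^{\beta(\varphi(U)-\mathbb E\varphi(U))}\le e^{\beta^2t/2}$. A standard Gaussian $w\times d$ matrix has operator norm at most $\sqrt w+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$.

**Mehler's Formula [9].** Let $(g_j,V_j)$ be independent pairs of standard Gaussians with correlations $\rho_j$. Passing from $F(g)$ to $\mathbb E[F(g)\mid V]$ multiplies the Hermite coefficient with multi-index $\mathbf k$ by $\rho^{\mathbf k}=\prod_j\rho_j^{k_j}$.

## 3 Problem Formulation and Key Observations

### 3.1 Problem Formulation

**Task Model.** In the *random task*, the inputs $x_i$ are uniform on the unit sphere of $\mathbb R^d$, the labels $y_i$ are uniform signs, and all are independent. The pre-trainer knows all of $S$. The only difficulty is to store it so that it survives the noise.

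**Problem Definition.** Fix $\sigma,\kappa,K>0$. A *model* is a measurable map $(\theta,x)\mapsto f_\theta(x)$, chosen before $S$ is drawn. A *pre-training method* is any randomized map from $S$ to $\theta$. It has *budget* $(\kappa,K)$ if the model has $p\le\kappa n$ parameters and $\|\theta\|^2\le Kn\sigma^2$ always. The norm bound is needed because scaling up a ReLU network makes noise of fixed size negligible.

Define the *Shannon error* by

$$
\alpha^*(\kappa,K)=\min\Big\{\alpha\in[0,\tfrac12]:\ \log2-h(\alpha)\le\tfrac\kappa2\log\big(1+\tfrac K\kappa\big)\Big\}.
$$

We ask when the expected robust error can approach $\alpha^*$.

### 3.2 Motivation and Key Observations

**Observation 1.** For a fixed activation vector $v$, the output $(W+\sigma Z)v$ has the law of $Wv+\sigma\|v\|\xi$. If $v$ has one nonzero entry, the layer sends one column of $W$ through a Gaussian channel.

**Observation 2.** A layer with few parameters can be protected cheaply by scaling it up. The first layer is harder to protect, because each of its units has $d$ weights.

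## 4 CodedNet

### 4.1 Design Challenge

The network must map its input to one of $\Theta(n)$ addresses, and it cannot afford to store the inputs. A natural address consists of the signs of $\Theta(\log n)$ random projections. To keep all these signs unchanged, each projection needs signal-to-noise ratio of order $\log^2n$. The resulting cost is $\sigma^2d\log^3n$, which misses the threshold.

### 4.2 Design Intuition

We round many projections together by *correlated sampling* [10, 11]. The chance of changing the address is then controlled by the $\ell_2$ norm of the noise, rather than its $\ell_1$ norm. The same saving underlies Raz's counterexample to strong parallel repetition [12] and spherical cubes [13]. It reduces the cost to $\sigma^2d\log^2n$.

### 4.3 Methodology Overview

**Step 1: Stable Key.** Round a sketch of the input to a key of $O(\log n)$ bits.

**Step 2: Hashing.** Hash the key to a row, a column and a short fingerprint. The row and column identify a block.

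**Step 3: Lookup.** Read a noisy copy of that block's codeword.

**Step 4: Decoding.** Recover the function named by the codeword and evaluate it at the fingerprint.

### 4.4 Design Details

Let $t=\lfloor(\log_2n)/1000\rfloor$ and $m=2^t$. There are $N=\Theta(n)$ blocks, with $N$ a power of two, arranged in $M=m^{120}$ columns and $N/M$ rows. The integers $Q,\ell,\nu$ below stay bounded as $n$ grows and are chosen in Appendix A.2.

**Keys and Hashes.** For $q\le Q$, draw a standard Gaussian matrix $\Pi_q\in\mathbb R^{t\times d}$. For $v\in\{\pm1\}^t$, draw a unit exponential variable $E_{q,v}$ and a uniform string $\mathsf T_q[v]$ of $\log_2N+\nu$ bits. All draws are independent. Set

$$
s_{q,v}(z)=\langle v,z\rangle-\log E_{q,v},\qquad H_q(x)=\arg\max_v s_{q,v}(\Pi_qx).
$$

The key of $x$ is $(H_1(x),\dots,H_Q(x))$. Its hash is $\bigoplus_q\mathsf T_q[H_q(x)]$, which we split into row bits, column bits and $\nu$ fingerprint bits.

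**Blocks.** Attach to each codeword $c_u\in\mathbb R^\ell$ an independent uniformly random function $\phi_u:\{0,1\}^\nu\to\{\pm1\}$. Each block stores a codeword whose function makes the fewest mistakes on the examples hashed to that block.

**Layers.** We first describe an unscaled network. Here $\mathrm{dist}$ denotes Hamming distance from a fixed string, written as an affine function of the other string.

1. Compute $(\Pi_qx)_+$ and $(-\Pi_qx)_+$. Call their difference $z_q$.
2. Compute $D_{q,v,v'}=(s_{q,v'}(z_q)-s_{q,v}(z_q))_+$ for all $q,v,v'$.
3. Compute $o_{q,v}=(1-m\sum_{v'}D_{q,v,v'})_+$. If the best score wins by at least $1/m$, this is the indicator of the winner.
4. For each hash position $i$, let $B_i=\sum_{q,v}\mathsf T_q[v]_i\,o_{q,v}$ and compute $(B_i-j)_+$ for $0\le j<Q$. The hash bit is the linear combination $(B_i)_++2\sum_{j=1}^{Q-1}(-1)^j(B_i-j)_+$.
5. For each row $r$, compute $(1-2\,\mathrm{dist}(r,\text{row bits}))_+$. Also copy the column and fingerprint bits, divided by $m$.
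6. For each column $k$ and each $i\le\ell$, use a unit $a_{k,i}$ with bias $m$. Its weight from row unit $r$ is coordinate $i$ of the codeword in block $(r,k)$. Also pass on the copied bits with weight $m^3$.
7. Read those bits by dividing by $m^2$. Compute $a'_{k,i}=(a_{k,i}-3m\,\mathrm{dist}(k,\text{column bits}))_+$, and copy the fingerprint.
8. Apply a decoder with one hidden layer to the fingerprint and the vector $(\sum_ka'_{k,i}-m)_{i\le\ell}$. Its linear output is layer 9.

**Scaling.** Let $(A_l,b_l)$ be the weights and biases above. Choose gains

$$
g_1=\Theta(\sqrt{\log n}),\qquad g_2=\dots=g_5=m^{14},\qquad g_6=1,\qquad g_7=g_8=g_9=m^{62},
$$

and put $G_l=\prod_{j\le l}\sigma g_j$, with $G_0=1$. CodedNet has weights $\sigma g_lA_l$ and biases $G_lb_l$.

Fix an input and write the noisy activations as $G_lv_l$. The pre-activation of layer $l$, divided by $G_l$, is then

$$
A_lv_{l-1}+b_l+g_l^{-1}\sqrt{\|v_{l-1}\|^2+G_{l-1}^{-2}}\;\xi_l,\tag{2}
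$$

where the $\xi_l$ are independent standard Gaussian vectors.

### 4.5 Theoretical Analyses

We begin with the ceiling. The first sentence below is Shannon's converse. The second is a short extension that connects it to private fine-tuning.

**Theorem 1 (Informal).** *On the random task, every pre-training method with budget $(\kappa,K)$ has expected robust error at least $\alpha^*(\kappa,K)$. Up to $o(1)$, this also bounds the error on $S$ after plain DP-SGD with accumulated noise variance $\sigma^2$, provided that its $T$ steps, batch size $b$ and noise multiplier $z$ satisfy $Tb^2/z^2=o(n)$.*

Under the calibration of [1], $Tb^2/z^2=O(n_{\rm priv}^2\epsilon^2)$ for $n_{\rm priv}$ private examples and privacy budget $\epsilon$. The proviso therefore holds when $n_{\rm priv}\epsilon=o(\sqrt n)$.

**Theorem 2 (Informal).** *If $d=o(n/\log^2n)$, CodedNet has budget $(\kappa,K)$ and expected robust error at most $\alpha^*(\kappa,K)+o(1)$. This holds for all labels and all unit inputs with pairwise inner products at most $1/2$.*

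**Theorem 3 (Informal).** *On the random task with $d=\Omega(n/\log^2n)$, suppose that the model begins with a fully connected layer of $o(d)$ units and has squared norm at most $Kn\sigma^2$, for a fixed $K\ge2$. Its expected robust error is then bounded away from zero. If $d=\omega(n/\log^2n)$, the error is asymptotically at least $\exp(-CK\log^2K)$, for an absolute constant $C$.*

Theorem 3 places no restriction on the size, depth or activations of the later layers. Its proof shows that noise in the first layer smooths the rest of the model. At a suitable noise scale, only $\sqrt n$ Hermite coefficients matter, and these cannot store $n$ labels.

**Corollary 4.** *Consider the random task with $d=d(n)\ge17\log n$. Fix a budget with $\kappa\log(1+K/\kappa)\ge2\log2$. Fully connected ReLU networks with this budget can have expected robust error tending to zero if and only if $d=o(n/\log^2n)$.*

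Formal statements and proofs are in Appendix A.

## 5 Evaluation

We ran no experiments. The table evaluates the limiting error for $17\log n\le d=o(n/\log^2n)$. For comparison, it includes the error $\Phi(-\sqrt K)$ of storing each label in the sign of one weight, with addressing granted for free.

| Squared norm per label | One weight per label | $\alpha^*$ at $\kappa=1$ | $\alpha^*$ as $\kappa\to\infty$ |
|---|---|---|---|
| $\sigma^2$ | 15.9% | 11.0% | 4.8% |
| $2\sigma^2$ | 7.9% | 3.3% | 0 |
| $3\sigma^2$ | 4.2% | 0 | 0 |

**Observations.** The quantity $\kappa\log(1+K/\kappa)$ increases to $K$ as $\kappa$ grows. In this range of $d$, the infimum of the squared norm per label that permits vanishing error is therefore exactly $(2\log2)\sigma^2$.

## 6 Discussion

Our results concern the storage of unstructured labels. They give no numerical limit for structured tasks such as CIFAR-100. Theorem 3 does not cover a convolutional first layer, such as the one used in [2], although Theorem 1 does.

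CodedNet is an asymptotic construction with very large constants. We do not show that gradient training can find it, or that eight hidden layers are necessary. Above the threshold we prove that the optimal error is positive, but we do not determine its value.

## 7 Related Work

**Information in Noisy Weights.** Hinton and van Camp [5] measured the information in weights by adding Gaussian noise, and Dziugaite and Roy [14] used the same quantity to bound generalization. These works bound what a network can store. To our knowledge, it was not known that a network can attain the Gaussian channel bound while decoding with its own noisy weights.

**Memorization.** Gardner [15] calculated the capacity of a perceptron with a margin. Rajput et al. [16] and Vardi et al. [17] memorize separated points with few parameters. The latter are optimal up to logarithmic factors, also when precision is bounded. Their weights are noiseless. Theorem 2 allows noise on every parameter and attains the optimal leading constant.

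**Fault Tolerance.** The layout of a large table with a small controller follows Lupanov [18]. Uhlig [19] built nearly minimal circuits from unreliable gates. Storing labels without their keys is the retrieval problem [20]. For neural networks, earlier and recent work protects computations or stored weights with codes [21, 22], or trains for tolerance to weight noise [23].

**Lower Bounds.** Bubeck and Sellke [24] combine concentration with parameter counting to limit robustness to input perturbations. Our proof shares that outline. It also uses individual-sample information bounds [25], chaining of mutual information [26] and Hermite truncation [27]. We know of no earlier appearance of the threshold $n/\log^2n$ in this problem.

## 8 Conclusion

On the random task with linear budgets, noise tolerance pre-training has an exact limit when $17\log n\le d=o(n/\log^2n)$, and ReLU networks of constant depth reach it. Once $d$ is of order $n/\log^2n$, noise in a fully connected first layer leaves an error that no later layer or pre-training method can remove.

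# Appendix

## A Theoretical Results

### A.1 Proof of Theorem 1

**Theorem 5 (Formal version of Theorem 1).** *On the random task, let a pre-training method output $\theta\in\mathbb R^p$ with $\|\theta\|^2\le sp\sigma^2$. Let*

$$\theta_{\rm out}=\theta+\sum_{k\le T}(u_k+\sigma_k\xi_k).$$

*Here the $\sigma_k>0$ are fixed with $\sum_k\sigma_k^2=\sigma^2$, the $\xi_k$ are fresh standard Gaussians, and $u_k$ may depend on $S$, auxiliary data and the past. Suppose that $\sum_k\|u_k\|^2/\sigma_k^2\le\Xi$ always. If the expected error $e$ of $\theta_{\rm out}$ on $S$ is at most $1/2$, then*

$$
n(\log2-h(e))\le\tfrac p2\log(1+s)+2\sqrt{p\Xi}+\tfrac\Xi2 .
$$

To obtain Theorem 1, take $s=Kn/p$ and note that $p\log(1+Kn/p)$ increases with $p$. Robust error is the case $\Xi=0$. For DP-SGD, clipping gives $\Xi=Tb^2/z^2$.

*Proof.* Fano's inequality for each label, (1) and the concavity of $h$ give $n(\log2-h(e))\le I(S;\theta_{\rm out})$.

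Condition on all randomness other than the $\xi_k$, and let $P$ be the law of $\theta_{\rm out}$. The chain rule and data processing give $\mathrm{KL}(P\|N(\theta,\sigma^2I))\le\Xi/2$. Write $\theta_{\rm out}=\theta+\sigma Z+u$, where $Z$ is standard Gaussian and $\|u\|\le\sigma\sqrt\Xi$ by Cauchy–Schwarz. With $v=\sigma^2(1+s)$,

$$
\mathrm{KL}(P\|N(0,vI))\le\frac\Xi2+\frac p2\log(1+s)+\mathbb E\left[\frac{\|\theta+\sigma Z+u\|^2}{2v}-\frac{\|\sigma Z+u\|^2}{2\sigma^2}\right].
$$

In the expectation, the terms without $u$ sum to at most zero, as do the terms quadratic in $u$. Each of the two cross terms is at most $\sqrt{p\Xi}$. Averaging this divergence bounds $I(S;\theta_{\rm out})$. ∎

### A.2 Proof of Theorem 2

**Theorem 6 (Formal version of Theorem 2).** *Fix $\sigma,\kappa,K>0$ and $\alpha>\alpha^*(\kappa,K)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $d\le cn/\log^2n$. There is a fully connected ReLU architecture with eight hidden layers, and a pre-training method for it with budget $(\kappa,K)$, such that $\mathbb E\,\mathrm{err}_\sigma(\theta;S)\le\alpha$ for every dataset of unit inputs with $\langle x_i,x_j\rangle\le1/2$ for all $i\ne j$.*

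We first record two properties of the keys. We drop the index $q$.

**Lemma A.1.** *(a) For fixed $z,z'\in\mathbb R^t$, with probability at least $1-1/m-\|z-z'\|$, the maximizer of $s_v(z)$ also maximizes $s_v(z')$ and wins there by at least $1/m$.*

*(b) There is an absolute constant $c_0<1$ such that $\Pr[H(x)=H(x')]\le c_0^t$ for all unit vectors with $\langle x,x'\rangle\le1/2$.*

*Proof.* Let $\pi_v\propto e^{\langle v,z\rangle}$ and $\pi'_v\propto e^{\langle v,z'\rangle}$. These product measures on $\{\pm1\}^t$ are the laws of the two maximizers.

(a) Integrating over the exponential variables, the event occurs with maximizer $v$ with probability

$$
\Big(1+\sum_{v'\ne v}\max\Big\{\frac{\pi_{v'}}{\pi_v},\,e^{1/m}\frac{\pi'_{v'}}{\pi'_v}\Big\}\Big)^{-1}\ge e^{-1/m}\frac{\min(\pi_v,\pi'_v)}{\sum_{v'}\max(\pi_{v'},\pi'_{v'})}.
$$

Let $\Delta$ be the total variation distance between $\pi$ and $\pi'$. The sum over $v$ is at least $e^{-1/m}(1-\Delta)/(1+\Delta)\ge1-1/m-2\Delta$. Since $(\log\cosh)''\le1$, we have $\mathrm{KL}(\pi\|\pi')\le\|z-z'\|^2/2$. Pinsker's inequality now gives $2\Delta\le\|z-z'\|$.

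(b) Given $z=\Pi x$ and $z'=\Pi x'$, the collision probability is at most

$$
\sum_v\sqrt{\pi_v\pi'_v}=\prod_{j\le t}\frac{\cosh((z_j+z_j')/2)}{\sqrt{\cosh z_j\cosh z'_j}}.
$$

The factors are independent, and each is below 1 almost surely. The mean of a factor is continuous in $\langle x,x'\rangle\in[-1,1/2]$, so it is at most some $c_0<1$. ∎

*Proof of Theorem 6.*

**Constants.** Choose $\alpha'$ with $\alpha^*<\alpha'<\min(\alpha,1/2)$. Then choose $R<\frac12\log(1+K/\kappa)$ and a small $\gamma>0$ such that

$$
\log2-h(\alpha')<(1-2\gamma)\kappa R,\qquad \alpha'\frac{1-\gamma}{1-2\gamma}+7\gamma\le\alpha.\tag{3}
$$

For a large constant $\ell_0$, choose the power of two $N$ so that $\ell=\lfloor(1-\gamma)\kappa n/N\rfloor$ lies in $[\ell_0,2\ell_0]$. Use a channel code of length $\ell$, rate $R$, power $s=K/\kappa$ and error at most $\gamma$.

Choose the absolute constant $Q$ so that $n^2c_0^{Qt}\to0$. By Lemma A.1(b), all keys are distinct with probability $1-o(1)$. Finally, set $g_1=2Q\sqrt{2t}/\gamma$.

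**The stored labels.** Condition on distinct keys. Their hashes are uniform and 3-wise independent. Indeed, among two or three distinct keys, one has an entry $H_q$ that the others lack at position $q$, so its hash is independent of theirs.

Put $b=\lfloor\ell/((1-2\gamma)\kappa)\rfloor$. Call a block *good* if it has at most $b$ examples, their fingerprints are distinct, and its stored function makes at most $\alpha'b$ mistakes on them. Fix an example. We bound the three ways in which its block can fail.

- The number of other examples in the block has mean and variance at most $n/N<(\ell+1)/((1-\gamma)\kappa)$. By Chebyshev's inequality, the load exceeds $b$ with probability $O(1/\ell)$. This is at most $\gamma$ for large $\ell_0$.
- The expected number of pairs in the block with equal fingerprints is at most $(n/N+(n/N)^2)2^{-\nu}$. This is at most $\gamma$ for a large constant $\nu$.
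- Suppose neither failure occurs. Each $\phi_u$ independently makes at most $\alpha'b$ mistakes with probability at least $\Pr[\mathrm{Bin}(b,\frac12)\le\alpha'b]=e^{-b(\log2-h(\alpha'))-o(b)}$. There are at least $e^{\ell R}$ such functions. By (3), all of them fail with probability at most $\gamma$ for large $\ell_0$.

Thus each example lies in a good block with probability at least $1-3\gamma-o(1)$. The total number of mistakes in good blocks is at most

$$
N\alpha'b\le\alpha'n\frac{1-\gamma}{1-2\gamma}.\tag{4}
$$

**The decoder.** Consider the function that decodes $u$ and then evaluates $\phi_u$ at the fingerprint. By the approximation theorem, there is a ReLU network $\mathrm{Dec}$ with one hidden layer such that, for every $u$ and every fingerprint $j$,

$$
\Pr_\xi\big[\phi_u(j)\,\mathrm{Dec}(c_u+\xi,j)\ge\tfrac12\big]\ge1-2\gamma.\tag{5}
$$

There are finitely many choices of $\ell$ and $(\phi_u)$. We may therefore use one constant width for all decoders, with weights bounded by a constant.

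**The noisy computation.** Fix an example $x$ and use (2). With probability $1-o(1)$, all entries of the $\xi_l$ and the $\Pi_qx$, and all the numbers $\log E_{q,v}$, have absolute value at most $\log n$.

Layer 1 produces vectors $\tilde z_q$ that are independent of the $E_{q,v}$ and satisfy $\mathbb E\|\tilde z_q-\Pi_qx\|\le2\sqrt{2t}/g_1=\gamma/Q$. By Lemma A.1(a), with probability at least $1-\gamma-o(1)$, every $H_q(x)$ wins at $\tilde z_q$ by at least $1/m$. We work on the intersection of these two events.

Compare layers 2–5 with their noiseless run on the output of layer 1. Each of these layers has absolute row sums at most $m^2$ and, inductively, input norm at most $m^2$. So each adds noise of at most $m^{-11}$ per coordinate. The accumulated error at layer 5 is at most $4m^6m^{-11}\le m^{-3}$.

The correct row unit therefore equals $1\pm m^{-3}$. All other row units are exactly zero, since their noiseless pre-activations are at most $-1$. Including the copied bits, $\|v_5\|^2+G_5^{-2}=1+O(m^{-2}\log n)$.

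In layer 6, every $a_{k,i}$ lies in $[m/2,2m]$. The units of the correct column form the vector

$$m\mathbf 1+c_u+\xi+o(1),$$

where $c_u$ is the codeword in the block of $x$ and $\xi$ is the corresponding part of $\xi_6$. The copied bits, after division by $m^2$, have error $O(m^{-2}\log n)$.

The inputs of layers 7–9 have norm $O(m^{61})$, so these layers add $o(1)$ noise per coordinate. Layer 7 sets every wrong column exactly to zero and changes the correct column by $o(1)$. The output, divided by $G_9$, is therefore $\mathrm{Dec}(c_u+\xi,j)+o(1)$, where $j$ is the fingerprint of $x$.

The vector $\xi_6$ is independent of the construction. Combining these failure probabilities with (4) and (5), the expected robust error is at most

$$
\alpha'\frac{1-\gamma}{1-2\gamma}+6\gamma+o(1).\tag{6}
$$

**The budget.** Layer 6 has $(N/M+O(\log n))(M\ell+O(\log n))\le(1-\gamma+o(1))\kappa n$ parameters. The other layers together have $O(d\log n+(N/M)\log n+M^2)=o(n)$.

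With probability $1-o(1)$, we have $\sum_q\|\Pi_q\|_F^2\le2Qtd$ and $|\log E_{q,v}|\le\log n$ for all $q,v$. On this event the squared norm splits as follows.

- The codewords contribute at most $\sigma^2N\ell K/\kappa\le(1-\gamma)Kn\sigma^2$.
- Layer 1 contributes at most $4\sigma^2g_1^2Qtd=32Q^3t^2d\sigma^2/\gamma^2$. This is at most $\gamma Kn\sigma^2/2$ for small $c$.
- Layers 2–5 have $O(m^3+nm^{-120}\log n)$ parameters, each of size at most $m^{58}$. They contribute $o(n)$.
- The remaining nonzero parameters number $O(m^{240})$ and have size at most $m^{246}$. They contribute $O(m^{732})=o(n)$.

If the event fails, output $\theta=0$. This adds $o(1)$ to (6), and (3) completes the proof. ∎

### A.3 Proof of Theorem 3

**Theorem 7 (Formal version of Theorem 3).** *There is an absolute constant $C$ with the following property. Fix $K\ge2$ and $\tau>0$. Consider random tasks along a sequence $n\to\infty$ with $n\le\tau d\log^2n$. Let*

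$$f_\theta(x)=F_\vartheta(Wx),\qquad\theta=(W,\vartheta),\qquad W\in\mathbb R^{w\times d},\qquad w=o(d),$$

*where $F$ is any measurable model with any finite number of parameters. Every pre-training method with $\|\theta\|^2\le Kn\sigma^2$ satisfies*

$$
\liminf\ \mathbb E\,\mathrm{err}_\sigma(\theta;S)\ge\exp\big(-C(1+\tau K^3)K\log^2K\big).
$$

The biases and the activation of the first layer belong to $F_\vartheta$. For a bounded random function $H$, write $\mathrm{cor}(H)=\mathbb E\frac1n\sum_iy_iH(x_i)$. We use the following form of the bound in [25].

**Lemma A.2.** *Suppose that $H$ is determined by a message $\mathsf M$ with $I(S;\mathsf M)\le\iota n$. Let $x$ be a fresh uniform unit vector. Then for every $\beta>0$,*

$$
\mathrm{cor}(H)\le\beta^{-1}\big(\iota+\log\mathbb E\cosh(\beta H(x))\big).
$$

*Proof.* The Donsker–Varadhan inequality gives $\beta\,\mathbb E\,y_iH(x_i)\le I((x_i,y_i);\mathsf M)+\log\mathbb Ee^{\beta yH(x)}$, where $y$ is an independent uniform sign. Average over $i$ and use (1). ∎

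*Proof of Theorem 7.* Since $F$ is arbitrary, we may rescale so that $\sigma=1$. For a large absolute constant $C_1$, set

$$
L=C_1K\log K,\qquad\eta=e^{-4L},\qquad t_0=4+512\tau KL,\qquad a=L\sqrt{t_0/K}.
$$

None of these depends on $n$. Suppose that the expected robust error is at most $\Phi(-\sqrt2a)/8$ along a subsequence. We derive a contradiction. This suffices, because $a\ge1$ and $a^2=O((1+\tau K^3)K\log^2K)$.

**Step 1: Small error gives a Lipschitz function with large margin.** Split the noise on $W$ into two independent halves, and reveal

$$
\mathsf M_0=(W',\vartheta'),\qquad W'=W+Z'/\sqrt2,\qquad\vartheta'=\vartheta+Z.
$$

Comparison with the centered Gaussian law gives $I(S;\mathsf M_0)\le Kn$.

Let $\pi(u)=\Pr_\xi[F_{\vartheta'}(u+\xi/\sqrt2)>0]$, and let $\varphi$ be $\Phi^{-1}(\pi)/\sqrt2$ clipped to $[-a,a]$. By the smoothing lemma, $\varphi$ is 1-Lipschitz.

If $y_i\varphi(W'x_i)<a$, then the remaining noise causes an error on example $i$ with probability at least $\Phi(-\sqrt2a)$. So this inequality holds for an expected fraction at most $1/8$ of the examples. Hence $H_{-1}(x)=\varphi(W'x)$ has $\mathrm{cor}(H_{-1})\ge3a/4$.

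Put $\Lambda=Kn/d\le K\tau\log^2n$ and $r=\min(w,\lfloor\Lambda\rfloor)$. Let $\lambda_1\ge\dots\ge\lambda_w$ be the eigenvalues of $W'W'^\top/d$, and let $v_1,\dots,v_w$ be corresponding orthonormal right singular vectors of $W'$.

With probability $1-o(1)$ we have $\|Z'\|_{\rm op}\le\sqrt{2d}$. Weyl's inequality then gives $\sqrt{\lambda_j}\le s_j(W)/\sqrt d+1$, where $s_j(W)$ are the singular values of $W$. Since $\sum_js_j(W)^2/d\le\Lambda$,

$$
\sum_{j\le r}\lambda_j\le4\Lambda,\qquad\lambda_j\le4\quad\text{for }j>r.\tag{7}
$$

Whenever (7) fails, replace $W'$ by zero. This cannot increase the information in $\mathsf M_0$, and it changes the correlation by $o(1)$. Now (7) always holds, and for large $n$,

$$
\mathrm{cor}(H_{-1})\ge a/2.\tag{8}
$$

**Step 2: Coarse copies of the first layer carry little information.** For a fixed $t\ge t_0$, put $\rho_j=\sqrt{\lambda_j/(\lambda_j+t)}$. Let $A_t\in\mathbb R^{r\times d}$ have rows

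$$
\rho_j\sqrt d\,v_j+\sqrt{1-\rho_j^2}\,\zeta_j,
$$

where the $\zeta_j$ are fresh standard Gaussians, drawn independently for each $t$. Given $\mathsf M_0$, the divergence of $A_t$ from a standard Gaussian matrix is

$$
\frac d2\sum_{j\le r}\log(1+\lambda_j/t)\le\frac{2Kn}t.\tag{9}
$$

Write a fresh input as $x=G/\|G\|$, with $G\sim N(0,I_d)$. Using fresh standard Gaussians $\xi_{t,j}$, define

$$
U=W'G/\sqrt d,\qquad V_{t,j}=\rho_j\langle v_j,G\rangle+\sqrt{1-\rho_j^2}\,\xi_{t,j}\quad(j\le r).
$$

The norm $\|G\|$ is independent of $x$, so (7) gives

$$
\mathbb E\|U-W'x\|^2=\mathbb E\big(\|G\|/\sqrt d-1\big)^2\cdot\mathbb E\sum_j\lambda_j\le\tfrac2d(4\Lambda+4w)=o(1).
$$

Given $(\mathsf M_0,G)$, the vectors $A_tx$ and $V_t$ are Gaussian with the same covariance. Their means are at Mahalanobis distance at most $\|U-W'x\|/\sqrt t$. Their expected total variation distance is therefore $o(1)$. In the bounded expectations below, we may replace $A_tx$ by $V_t$ and $\varphi(W'x)$ by $\varphi(U)$ at a cost of $o(1)$.

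Now fix $\mathsf M_0$. Then $V_t$ is standard Gaussian. Given $V_t$, the vector $U$ is Gaussian, with covariance eigenvalues $\lambda_jt/(\lambda_j+t)$ for $j\le r$ and $\lambda_j$ for $j>r$. All of these are at most $t$. Define $\psi_t(V_t)=\mathbb E[\varphi(U)\mid V_t]$. Gaussian concentration gives

$$
\mathbb E\cosh\big(\beta(\varphi(U)-\psi_t(V_t))\big)\le e^{\beta^2t/2}.\tag{10}
$$

**Step 3: The smoothed model has a short description.** Let $\bar\varphi$ be the conditional expectation of $\varphi(U)$ given $(\langle v_j,G\rangle)_{j\le r}$. It is bounded by $a$. By Mehler's formula, the Hermite coefficients of $\psi_t$ are those of $\bar\varphi$ multiplied by $\rho^{\mathbf k}$. Keeping only the indices in

$$\mathcal I=\{\mathbf k:\rho^{\mathbf k}\ge\eta\}$$

therefore changes $\psi_t$ by at most $a\eta$ in Gaussian $L^2$.

For $q\ge1$, Bernoulli's inequality gives $(1-\rho_j^{2q})^{-1}\le1+\lambda_j/(qt)$. Hence

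$$
|\mathcal I|\le\eta^{-2q}\sum_{\mathbf k}(\rho^{\mathbf k})^{2q}=\eta^{-2q}\prod_{j\le r}\frac1{1-\rho_j^{2q}}\le\exp\Big(8qL+\frac{4\Lambda}{qt}\Big).
$$

Take $q=(\log n)/(32L)$, which is at least 1 for large $n$. Since $\Lambda\le K\tau\log^2n$ and $t\ge512\tau KL$, each term in the exponent is at most $\frac14\log n$. Thus $|\mathcal I|\le\sqrt n$. This is the step that produces the threshold $n/\log^2n$.

The set $\mathcal I$ is closed under decreasing a coordinate, so its members have entries at most $\sqrt n$. Round the retained coefficients, in the orthonormal Hermite basis, to multiples of $1/n$. Clip the resulting polynomial to $[-a,a]$ and call it $P_t$. Then

$$
\|P_t-\psi_t\|_{L^2}\le a\eta+o(1).\tag{11}
$$

Listing its indices and coefficients shows that $P_t$ belongs to a fixed family of $\exp(O(\sqrt n\log^3n))=e^{o(n)}$ functions.

**Step 4: Chaining.** Let $t_k=4^kt_0$, and let $J\ge0$ be the first index with $t_J\ge256K$. For $0\le k\le J$, define $H_k(x)=P_{t_k}(A_{t_k}x)$.

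We first bound the increments on a fresh input. Put $Y_{-1}=\varphi(U)$ and $Y_k=\psi_{t_k}(V_{t_k})$. Convexity of $\cosh$ and (10) give $\mathbb E\cosh(\beta(Y_{k-1}-Y_k))\le e^{2\beta^2t_k}$.

Suppose $\beta\le\sqrt{K/t_0}$, so that $\beta a\le L$. The map $u\mapsto\cosh(\beta u)$ is $\beta e^{2L}$-Lipschitz on $[-2a,2a]$. By (11) and Step 2, passing from the $Y_k$ to the $H_k(x)$ costs at most $2Le^{2L}\eta+o(1)$, which is below 1 for large $n$. Therefore

$$
\mathbb E\cosh\big(\beta(H_{k-1}(x)-H_k(x))\big)\le2e^{2\beta^2t_k}.\tag{12}
$$

We now apply Lemma A.2 to three kinds of terms.

- The function $H_{-1}-H_0$ is generated from $\mathsf M_0$ and independent randomness, so we may take $\iota=K$. With $\beta=\sqrt{K/t_0}$, (12) gives $\mathrm{cor}(H_{-1}-H_0)\le4\sqrt{Kt_0}$.
- For $1\le k\le J$, the function $H_{k-1}-H_k$ is determined by $(A_{t_{k-1}},A_{t_k},P_{t_{k-1}},P_{t_k})$. By (9) and Step 3, we may take $\iota=10K/t_k+o(1)$. With $\beta=\sqrt K/t_k$, its correlation is at most $12\sqrt K+t_k/\sqrt K$. This is $O(\sqrt K)$, because $t_k<1024K$.
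- For $H_J$, we may take $\iota=2K/t_J+o(1)\le1/128+o(1)$. Using $\cosh(\beta H_J)\le e^{\beta^2a^2/2}$ and optimizing $\beta$ gives $\mathrm{cor}(H_J)\le a\sqrt{2\iota}\le a/4$.

Since $J=O(\log K)$, summing these bounds and using (8) gives

$$
\frac a2\le4\sqrt{Kt_0}+C_0\sqrt K\log K+\frac a4,
$$

where the absolute constant $C_0$ does not depend on $C_1$. But $a=C_1\sqrt{Kt_0}\log K$, so this is false for large $C_1$. ∎

If $d=\omega(n/\log^2n)$, we may let $\tau\to0$, which gives the last claim of Theorem 3.

**Remark.** When $d/n\to\infty$, the exponent is optimal up to the factor $\log^2K$. Take the linear model with $\theta=\sigma\sqrt{Kn}\,u/\|u\|$, where $u=\sum_iy_ix_i$. By Chebyshev's inequality, $\|u\|^2/n$ and $y_i\langle u,x_i\rangle$ both tend to 1 in probability. The expected robust error therefore tends to $\Phi(-\sqrt K)\le e^{-K/2}$.

### A.4 Proof of Corollary 4

The assumption on the budget says that $\alpha^*=0$.

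Suppose $d=o(n/\log^2n)$. Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-d/8}$. Since $d\ge17\log n$, the random task satisfies the separation condition with probability $1-o(1)$. Applying Theorem 6 with $\alpha$ decreasing slowly to $\alpha^*$ gives error $\alpha^*+o(1)$. This argument applies to every budget, and with Theorem 5 it identifies $\alpha^*$ as the exact limit.

Otherwise, $n\le\tau d\log^2n$ along a subsequence, for some fixed $\tau$. There, a fully connected network with at most $\kappa n$ parameters has first-layer width at most $\kappa n/d=O(\log^2n)=o(d)$. Theorem 7, applied with $\max(K,2)$, keeps its expected robust error bounded away from zero. ∎
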